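# Risk levels and separation rounds in the decomposition of convex chance-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition algorithms for chance-constrained problems alternate between a master problem and a round of scenario subproblems. We study how many rounds any such algorithm needs in the worst case, when every scenario set is convex, bounded, and involves a fixed number $d\ge3$ of master variables. The number of scenarios and the deterministic convex constraints are arbitrary, and master computations are free. Given that some point is feasible with probability at least $1-\beta$, the task is to find a point that is $\varepsilon$-feasible with probability at least $1-\alpha$. For fixed $\alpha\le1/4$, any $0<\beta\le\alpha$ and sufficiently small $\varepsilon$, the number of rounds is $\varepsilon^{-\Theta(1/\ln(1/\beta))}$. For $\beta=0$ and $\varepsilon\le\alpha$, it is $\alpha^{-(1-2/d)}$ up to factors polylogarithmic in $1/\varepsilon$. The lower bounds hold for randomized algorithms and apply to the Branch-and-Cut algorithm of Lodi, Malaguti, Nannicini and Thomopulos. The upper bounds are attained by deterministic algorithms.

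**Keywords** Chance constraints · Decomposition · Outer approximation · Oracle complexity

**Mathematics Subject Classification** 90C15 · 49M27 · 90C60

## 1 Introduction

A chance constraint [1] lets a decision fail on a set of outcomes of small probability. With $k$ scenarios of probabilities $p_1,\dots,p_k$, the problem is

$$\max\Big\{cx:\ x\in X,\ \sum_{i:\,x\notin C_i}p_i\le\alpha\Big\},\tag{CCP}$$

where $X$ collects the deterministic constraints and $C_i$ is the set of decisions that admit a feasible recourse in scenario $i$. Usually $C_i$ is a projection of a larger set, and one learns about it only by solving subproblems.

Luedtke [2] gave a Branch-and-Cut decomposition for polyhedral scenario sets. Lodi, Malaguti, Nannicini and Thomopulos [3] extended it to convex sets. Their algorithm projects the master solution onto the scenario sets, adds the resulting deepest cuts, and accepts a point once it is within a tolerance $\varepsilon$ of enough sets. Their termination proof rests on the compactness argument of Kelley [4] and gives no count. In most of their experiments the subproblems take over 90% of the time, and they identify the number of separation rounds as a bottleneck. We ask how far this number could be reduced by any change to the master problem, the branching, or the choice of points to separate.

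In the hydro scheduling model of [3], the master problem grows with the scenario tree, but each scenario involves only the variables along its own path. We keep this last feature and assume:

(A1) $X\subseteq[-1,1]^n$ is compact and convex;

(A2) $C_i=\{x\in[-1,1]^n:x_i\in K_i\}$, where $x_i$ is a subvector of $d$ coordinates of $x$, and $K_i\subseteq[-1,1]^d$ is nonempty, compact and convex.

The subvectors may overlap. The dimension $d$ is fixed, while $n$ and $k$ are unrestricted. Define

$$\operatorname{risk}_\varepsilon(x)=\sum\{p_i:\operatorname{dist}(x_i,K_i)>\varepsilon\}.$$

It is common to compare a solution at one risk level with a benchmark at a stricter level, see, e.g., [5,6]. For $0\le\beta\le\alpha$ we therefore consider the following task:

$$\text{given that }\operatorname{risk}_0(x^*)\le\beta\text{ for some }x^*\in X,\text{ find }x\in X\text{ with }\operatorname{risk}_\varepsilon(x)\le\alpha.\tag{GAP}$$

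The algorithm of [3] solves (GAP) for every $\beta\le\alpha$. The task becomes easier as $\beta$ decreases. At $\beta=0$ the benchmark is a plan that satisfies every scenario, as in the comparison of [3, Sect. 4.4].

Some bounds follow from earlier work. One can approximate every $K_i$ in $O(\varepsilon^{-(d-1)/2})$ rounds [7,8] and then solve the problem offline. For convex problems without a chance constraint, logarithmic dependence on the accuracy is known for separable objectives [9] and for decomposable submodular functions [10]. Dong et al. [11] minimize a sum of $k$ convex functions of $d$ variables each with $O(kd\ln(kd/\varepsilon))$ oracle calls in total. These calls are chosen sequentially, so the resulting bound on rounds grows with $k$. The lower bounds for parallel convex optimization in [12–15] use unknown functions whose dimension grows with the number of rounds, and so do not apply under (A2). We know of no earlier tight bound in terms of the risk levels.

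We make two contributions, both for $d\ge3$. First, for fixed $\alpha\le1/4$, positive $\beta$ and small $\varepsilon$, the number of rounds is a power of $1/\varepsilon$, and the best exponent has order $1/\ln(1/\beta)$ (Theorem 1). Thus no fixed ratio $\alpha/\beta$, however large, allows polylogarithmic dependence on the tolerance. Second, such dependence does become possible at $\beta=0$. For $\varepsilon\le\alpha$ its price is a factor $\alpha^{-(1-2/d)}$, and this exponent is optimal (Theorem 2).

These results count rounds only, and our algorithms solve master problems that may be very expensive. The hard instances use a set $X$ that couples the variables of different scenarios. They are not hydro scheduling instances.

Section 2 defines the model and constructs the scenario sets used in both lower bounds. Section 3 treats $\beta>0$, Section 4 treats $\beta=0$, and Section 5 concludes.

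## 2 Decomposition model for (CCP)

### 2.1 Separation rounds

An algorithm knows all the data except the sets $K_i$. In a *round* it chooses one point of $\mathbb R^d$ for each scenario $i$, and then receives the Euclidean projection of that point onto $K_i$. The points need not come from a common master solution. Let $R_d(\beta,\alpha,\varepsilon)$ be the least number of rounds in which a deterministic algorithm solves (GAP) on all instances satisfying (A1)–(A2).

Our lower bounds hold in a stronger model. The algorithm may be randomized, with success probability $2/3$. It may also replace a projection by a *convex query*: it submits a lower semicontinuous convex function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and receives the lexicographically least minimizer of $\phi$ on $K_i$, or learns that $\phi=+\infty$ on $K_i$.

One pass over the scenarios in [3, Algorithm 1] is one round. Lifting a cut as in [3, Sect. 4.1] is one round of convex queries.

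An objective function can be handled by bisection. Add $cx\ge v$ to $X$, run an algorithm for (GAP) up to its round limit, and check its output with one more round. Any failure shows that $v$ exceeds the optimal value at risk level $\beta$.

Throughout, $B$ is the Euclidean unit ball of $\mathbb R^d$, $U=[-1,1]^d$, $[m]=\{1,\dots,m\}$ and $L=\ln(1/\varepsilon)$. Implied constants may depend on $d$. The *mass* of a set of scenarios is its probability. One projection onto $K_i$ answers a separation query for $K_i+\rho B$, for any $\rho\ge0$. We use three standard facts.

(F1) A closed halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ [16, Lemma 5.12].

(F2) A convex body contains an ellipsoid whose dilation by $d$ about its center contains the body. For a centrally symmetric body, the ellipsoid can be taken concentric and the factor is $\sqrt d$ (John's theorem, see [17]).

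(F3) Let a convex body lie in $2U$ and contain a ball of radius $\varepsilon/2$. With $O(L)$ separation queries, the shallow-cut ellipsoid method finds an ellipsoid inside the body whose dilation by $(d+1)^{3/2}$ contains the body [17, Sects. 3.3 and 4.6].

### 2.2 Overview of the approach

Both algorithms average candidate solutions. An average tends to lie well inside the scenario sets, where fine details of their boundaries do not matter.

When $\beta>0$, each candidate may fail on its own set of scenarios, so only about $\alpha/\beta$ candidates can be averaged. Our hard instance makes any such average look like a single candidate in most scenarios. When $\beta=0$, averaging is unrestricted. Our hard instance then hides a long chain of states, and ensures that abandoning scenarios of mass $\alpha$ cannot break the chain.

### 2.3 Scenario sets that reveal one bit per query

Disjoint spherical caps are a familiar device in lower bounds, see, e.g., [18]. We need a conic version with two marked rays at each location.

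Let $d\ge3$ and $M\ge2$. Choose unit vectors $w_{1,0},\dots,w_{M,0}\in\mathbb R^{d-1}$ at pairwise distance at least $\delta=\Theta(M^{-1/(d-2)})$, with $\delta\le1$. For each $a$, choose a unit vector $w_{a,1}$ at distance $\delta/5$ from $w_{a,0}$. Then $\langle w_{a,0},w_{a,1}\rangle=1-\eta$, where

$$\eta=\delta^2/50=\Theta(M^{-2/(d-2)}).$$

Define

$$\Gamma=\{(u,\tau):\|u\|\le\tau\le1\},\qquad v_{a,b}=(w_{a,b},1),\qquad f_{a,b}(u,\tau)=\langle w_{a,b},u\rangle-(1-\eta)\tau .$$

For $\omega\in\{0,1\}^M$ let

$$K(\omega)=\{\xi\in\Gamma:\ f_{a,1-\omega_a}(\xi)\le0\text{ for all }a\in[M]\}.$$

**Lemma 1** *The following hold.*

(i) *$\lambda v_{a,\omega_a}\in K(\omega)$ for all $a$ and all $\lambda\in[0,1]$.*

(ii) *If $\lambda_{a,b}\ge0$ and $\sum\lambda_{a,b}v_{a,b}$ is within distance $\varepsilon$ of $K(\omega)$, then for every $a$,*

$$\eta\,\lambda_{a,1-\omega_a}\le2\varepsilon+2\sum_{a'\ne a}(\lambda_{a',0}+\lambda_{a',1}).$$

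(iii) *A convex query to $K(\omega)$ can be answered by reading one bit of $\omega$, whose position depends only on the query.*

*Proof* If $(u,\tau)\in\Gamma$, $\tau>0$ and $f_{a,b}(u,\tau)\ge0$, then $\|u/\tau-w_{a,b}\|\le\sqrt{2\eta}=\delta/5$. Hence $u/\tau$ is within $2\delta/5$ of $w_{a,0}$. It follows that a nonzero point of $\Gamma$ satisfies $\max_bf_{a,b}\ge0$ for at most one $a$. Since $f_{a,1-b}(v_{a,b})=0$, this gives (i).

For (ii), apply $f_{a,1-\omega_a}$ to the given point. This linear function is 2-Lipschitz and nonpositive on $K(\omega)$. It equals $\eta$ at $v_{a,1-\omega_a}$, vanishes at $v_{a,\omega_a}$, and is at least $-2$ at every other $v_{a',b}$.

For (iii), let $\xi$ be the answer to the query on $\Gamma$. If there is none, there is none on $K(\omega)$ either. If all $f_{a,b}(\xi)\le0$, return $\xi$. Otherwise some $f_{a,b}(\xi)$ is positive for exactly one $a$, and we read $\omega_a$. If $f_{a,1-\omega_a}(\xi)\le0$, again return $\xi$.

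In the remaining case, answer the query on $\Gamma\cap\{f_{a,1-\omega_a}\le0\}$, which contains $K(\omega)$. If the answer is a point $\xi'$, then $f_{a,1-\omega_a}(\xi')=0$, since otherwise a small move toward $\xi$ would improve it. By the first paragraph, $\xi'\in K(\omega)$. □

## 3 Benchmarks with positive risk

**Theorem 1** *Fix $d\ge3$ and $0<\alpha\le1/4$. There are constants $c_0,C_0>0$, depending only on $d$ and $\alpha$, such that whenever $0<\beta\le\alpha$ and $\ln(1/\varepsilon)\ge C_0\ln^2(1/\beta)$,*

$$\varepsilon^{-c_0/\ln(1/\beta)}\ \le\ R_d(\beta,\alpha,\varepsilon)\ \le\ \varepsilon^{-C_0/\ln(1/\beta)}.$$

*The lower bound also holds for randomized algorithms with convex queries.*

In this section implied constants may also depend on $\alpha$. Put $\Delta=L/\ln(1/\beta)$. The hypothesis says that $\Delta\ge C_0\ln(1/\beta)$, and the claim is that $\ln R_d=\Theta(\Delta)$.

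### 3.1 Proof of the lower bound

Use the sets of Sect. 2.3 with $M=\lceil e^{c_1\Delta}\rceil$, and put

$$\kappa=20\ln\frac8{\beta\eta},\qquad \bar E=\ln\frac{20}\beta .$$

Since $\ln(1/\eta)\le2\ln M+O(1)$, we have $\kappa\bar E=O(c_1L+\ln^2(1/\beta))$. Choosing $c_1$ small and then $C_0$ large, we obtain $M\le1/\varepsilon$ and

$$\varepsilon<\eta\beta^2e^{-\kappa\bar E}/72.\tag{1}$$

**Isolating one candidate.** A *pattern* is a nonzero vector $\lambda'\in\mathbb R^M$ with at most $1/\beta$ nonzero entries, each a power of two in $(\varepsilon,1]$. There are $\exp(O(L/\beta))$ patterns. A positive vector $\mu$ *isolates* $\lambda'$ if some $a$ satisfies

$$\mu_a\lambda'_a\ge e^{\kappa/20}\mu_{a'}\lambda'_{a'}\qquad\text{for all }a'\ne a.$$

*Claim* There are $k_0=O(L/\beta)$ vectors $\mu^1,\dots,\mu^{k_0}\in[e^{-\kappa\bar E},1]^M$ such that every pattern is isolated by more than half of them.

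*Proof of the claim* We use exponential shifts, as in [19]. Let $E_a$ be independent exponential variables of mean one, and set $\mu_a=\exp(\kappa(\min\{E_a,\bar E\}-\bar E))$. Fix a pattern, and give each index $a$ of its support the score $E_a+\kappa^{-1}\ln\lambda'_a$.

Given the other scores, the probability that $a$ leads by at least $1/20$ is at least $e^{-1/20}$ times the probability that it leads. Summing over $a$, the leader has this margin with probability at least $e^{-1/20}$. The probability that $E_a>\bar E$ somewhere on the support is at most $1/20$. So $\mu$ isolates the pattern with probability at least $9/10$. Take $k_0$ independent copies, and apply Hoeffding's inequality and a union bound over the patterns. □

**The instance.** The master variables are a probability vector $\lambda$ on $[M]$ and the scenario subvectors below. The linear equations defining these subvectors are part of $X$. There are two families of scenarios, each of mass $1/2$.

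- For each $T\subseteq[M]$ there is a scenario of probability $\frac12\beta^{|T|}(1-\beta)^{M-|T|}$, with subvector $(\sum_{a\in T}\lambda_a,0,\dots,0)$ and set $\{0\}$.
- For each $i\in[k_0]$ there is a scenario of probability $1/(2k_0)$, with subvector $\sum_a\mu^i_a\lambda_av_{a,1}$ and set $K(\omega)$.

Here $\omega$ is the indicator vector of a hidden, uniformly random index $a^*$. By Lemma 1(i), the point with $\lambda_{a^*}=1$ has risk $\beta/2$.

**Every solution singles out $a^*$.** Suppose $\operatorname{risk}_\varepsilon(x)\le1/4$. Then at least half of the mass of each family is satisfied within $\varepsilon$. Call $a$ *heavy* if $\lambda_a>\varepsilon$. A satisfied $T$ contains no heavy index. So the number $h$ of heavy indices obeys $(1-\beta)^h\ge1/2$, whence $h\le1/\beta$.

Let $s$ be the total weight of the other indices. Their weight inside a random $T$ has mean $\beta s$ and variance at most $\beta\varepsilon s$. If $s>8\varepsilon/\beta$, Chebyshev's inequality shows that this weight is at most $\varepsilon$ with probability less than $1/2$. Hence $s\le8\varepsilon/\beta\le1/2$, and some heavy index has weight at least $\beta/2$.

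Round the heavy weights up to powers of two and discard the others. This gives a pattern. By the claim, it is isolated by $\mu^i$ for some satisfied scenario $i$ of the second family. Let $a$ be the isolated index, and write $y_{a'}=\mu^i_{a'}\lambda_{a'}$. Every other heavy index has

$$y_{a'}\le2e^{-\kappa/20}y_a=\beta\eta y_a/4 .$$

In particular, $y_a$ is the largest value among heavy indices, so $y_a\ge\beta e^{-\kappa\bar E}/2$. If $a\ne a^*$, Lemma 1(ii) gives

$$\eta y_a\le2\varepsilon+\eta y_a/2+16\varepsilon/\beta .$$

Then $\eta y_a\le36\varepsilon/\beta$, contradicting (1). Therefore $a^*$ is heavy.

**Counting rounds.** Fix the random choices of an algorithm with $R$ rounds. By Lemma 1(iii), it reads at most $k_0R$ bits of $\omega$. Consider the run in which all these bits are zero. The algorithm can succeed only if $a^*$ is read in this run, or is one of at most $1/\beta$ heavy indices of this run's output. Thus $(k_0R+1/\beta)/M\ge2/3$. For large $C_0$ this gives $R\ge e^{c_1\Delta/2}$. □

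### 3.2 Proof of the upper bound

We first show that a short list of candidates can represent all the others in most scenarios. The proof combines Clarkson's sampling argument [20] with the iterated rounding of lotteries that Jiang, Munagala and Wang [21] used for committee selection.

Write $\bar d=d+1$ and $\hat y_i=(y_i,1)$. For a list $S$ of points of $X$, let $A_i(S)=\operatorname{conv}\{\pm\hat s_i:s\in S\}$.

**Lemma 2** *Let $Y\subseteq X$ be finite and nonempty, and let $N\ge2$ be an integer. There is a nonempty list $S$ of at most $N$ points of $Y$ such that, for every $y\in Y$, the scenarios with $\hat y_i\notin\bar d^{\,2}A_i(S)$ have mass at most $17\bar d^{\,2}/N$.*

*Proof* Every finite family in $\mathbb R^{\bar d}$ has at most $\bar d$ members of which all the others are linear combinations with coefficients in $[-1,1]$. To see this, take a basis of the span with maximum volume and use Cramer's rule. We call these members a *spanner*.

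Fix $m\ge1$ and any distribution on $Y$. Draw from it a point $y$ and a list $S$ of $m$ points, all independently. Among the $m+1$ draws, at most $\bar d$ belong to a chosen spanner for scenario $i$. By symmetry,

$$\Pr(\hat y_i\notin\bar dA_i(S))\le\bar d/(m+1).$$

The minimax theorem now gives a single distribution of $S$ such that

$$\sum_ip_i\Pr(\hat y_i\notin\bar dA_i(S))\le\bar d/(m+1)\qquad\text{for every }y\in Y.$$

Let $Y_i$ be the set of $y\in Y$ for which the $i$-th probability in this sum is at most $1/(4\bar d)$. For each $y$, the scenarios with $y\notin Y_i$ have mass at most $4\bar d^{\,2}/(m+1)$.

With probability at least $3/4$, the set $\bar dA_i(S)$ contains a fixed spanner of $\{\hat y_i:y\in Y_i\}$. In that case $\bar d^{\,2}A_i(S)$ contains this whole family, and we call scenario $i$ *served*. Hence some list $S$ serves at least $3/4$ of the mass.

Apply this argument repeatedly to the scenarios not yet served, with $m=\lfloor N/2^j\rfloor$ at step $j=1,\dots,\lfloor\log_2N\rfloor$, and concatenate the lists. The mass left before step $j$ is at most $4^{1-j}$. For any $y$, the mass of exceptions is therefore at most

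$$\sum_{j\ge1}4^{1-j}\cdot\frac{4\bar d^{\,2}2^j}{N}+\frac4{N^2}\le\frac{17\bar d^{\,2}}N.\qquad\square$$

**Lemma 3** *Let $O\subset\mathbb R^d$ be a known convex body, and let $K$ be a convex body given by a separation oracle. With $(m+1)^d$ queries one can find a closed convex set $P\supseteq O\cap K$ whose part outside $K$ has volume at most $C\operatorname{vol}(O)/m$, where $C$ depends only on $d$.*

*Proof* By (F2), $O$ lies in a parallelotope whose volume is at most a constant times $\operatorname{vol}(O)$. Divide it into $m^d$ equal cells and query all grid vertices. Let $P$ be $O$ intersected with the cuts obtained. If a cell lies in $P$, none of its vertices was cut off, so it lies in $K$. Thus $P\setminus K$ is covered by cells that meet the boundary of $P$. As $P$ is convex, their number is at most a constant times $m^{d-1}$. □

If $\beta$ exceeds a constant $\beta_0(d,\alpha)>0$, any bound $\varepsilon^{-O(1)}$ suffices. In that case, project an $\varepsilon$-net of $U$ onto each $K_i$. The projections form an $\varepsilon$-net of $K_i$, and (GAP) can then be solved offline.

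Assume now that $\beta\le\beta_0$, with $\beta_0$ small. Put $\beta_t=\beta(1+68\bar d^{\,2}/\alpha)^{t-1}$ for $t\ge1$. Let $T=\Theta(\ln(1/\beta))$ be the last index with $\beta_T\le\alpha/4$. Write $K'_i=K_i+\varepsilon B$. The algorithm keeps convex bodies $O_i$, initially $2U$, with the following invariant at the start of stage $t$:

$$x^*_i+\varepsilon B\subseteq O_i\cap K_i'\quad\text{outside a set of scenarios of mass at most }\beta_t.\tag{2}$$

Stage $t=1,\dots,T$ has four steps. The integer $m$ is chosen below.

1. Apply Lemma 3 to each pair $O_i,K_i'$ in parallel, obtaining $P_i$.
2. Call $y\in X$ a *candidate* if $y_i+\varepsilon B\subseteq P_i$ outside a set of mass at most $\beta_t$. Let $Y$ be a finite $\varepsilon$-net of the candidates, consisting of candidates. Apply Lemma 2 with $N=\lfloor\alpha/(2\beta_t)\rfloor$, and let $\bar x$ be the average of the list $S$.
3. Query $\bar x$, and return it if $\operatorname{risk}_\varepsilon(\bar x)\le\alpha$.
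4. Put $Z_i=\operatorname{conv}\{s_i:s\in S\}+\varepsilon B$. For each $i$ with $Z_i\subseteq P_i$ and $\bar x_i\notin K_i'$, replace $O_i$ by $\bar x_i+\bar d^{\,2}(Z_i-Z_i)$.

**The invariant is preserved.** By (2), $x^*$ is a candidate, so it is within $\varepsilon$ of some $y\in Y$. Suppose $\hat y_i\in\bar d^{\,2}A_i(S)$. Then $y_i$ is an affine combination of the points $s_i$, with coefficients of total absolute value at most $\bar d^{\,2}$. Consequently

$$x_i^*+\varepsilon B\subseteq y_i+2\varepsilon B\subseteq\bar x_i+\bar d^{\,2}(Z_i-Z_i).$$

Since $N\ge\alpha/(4\beta_t)$, the other scenarios have mass at most $68\bar d^{\,2}\beta_t/\alpha$. This proves (2) for the next stage.

**Each replacement shrinks the volume.** Because $\bar x$ is an average of at most $N$ points, $\bar x_i\pm(Z_i-\bar x_i)/N\subseteq Z_i$. Hence the symmetric body $\bar x_i+(Z_i-Z_i)/(2N)$ lies in $Z_i$.

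When $O_i$ is replaced, this body lies in $P_i$ and its center is outside $K_i'$. At least half of its volume is then in $P_i\setminus K_i'$. By Lemma 3, the replacement multiplies $\operatorname{vol}(O_i)$ by $O(N^d/m)=O(\beta^{-d}/m)$.

**Termination.** Each $O_i$ always contains a ball of radius $\varepsilon$, so its log-volume can fall by only $O(L)$. We can therefore choose

$$m=\beta^{-d}\exp\big(O(1+L/(\alpha T))\big)=e^{O(\Delta)}$$

so that no $O_i$ is replaced more than $\alpha T/4$ times.

The scenarios with $Z_i\not\subseteq P_i$ have mass at most $N\beta_t\le\alpha/2$. A stage that does not return a point thus replaces bodies of total mass more than $\alpha/2$. This cannot happen in all $T$ stages. The number of rounds is at most $T((m+1)^d+1)=e^{O(\Delta)}$, which completes the proof of Theorem 1. □

## 4 Benchmarks with zero risk

**Theorem 2** *Fix $d\ge3$. There are constants $c_0,C_0,\alpha_0>0$, depending only on $d$, such that for $0<\varepsilon\le\alpha\le\alpha_0$,*

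$$\frac{c_0\,\alpha^{-(1-2/d)}}{\ln^7(1/\alpha)}\ \le\ R_d(0,\alpha,\varepsilon)\ \le\ C_0\,\alpha^{-(1-2/d)}\ln^4(1/\varepsilon).$$

*The upper bound holds for all $0<\varepsilon\le\alpha\le1/4$. The lower bound also holds for randomized algorithms with convex queries, on instances with $\alpha^{-O(1)}$ equiprobable scenarios in which $X$ is a polytope.*

### 4.1 Proof of the lower bound

The instance is a convex form of pointer chasing [22]. Each state of a hidden chain indicates where the next state is stored. Hashing the states into many buckets limits the slack that wrong states can lend to the true one. However, the true bucket then has small mass and is cheap to violate. We therefore use buckets at every dyadic scale.

**Parameters.** Let $D=2^q$ be large. Use the sets of Sect. 2.3 with $M=2D$, and put

$$\ell=8q,\qquad m=\ell(q+1),\qquad A=2m\ell/\eta,\qquad J=\lceil\log_2(8AD)\rceil .$$

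A *state* is a tuple $s=(s(1),\dots,s(\ell))\in[M]^\ell$, also viewed as a string of $m$ bits.

For $0\le j\le J$, fix a list $\mathcal H_j$ of $6m2^{2J-j}$ maps from the states to $[2^j]$, such that any two distinct states collide under at most a fraction $2^{1-j}$ of the maps. Such lists exist. For independent random maps, the expected number of collisions of a pair is at least $6m$. By Chernoff's bound it is exceeded by a factor of two with probability at most $e^{-2m}$, and there are fewer than $4^m$ pairs.

**The instance.** A *group* is a tuple $g=(t,j,h,\nu)$ with $0\le t<D$, $0\le j\le J$, $h\in\mathcal H_j$ and $\nu\in[m]$. We call $t$ its *layer*. The group has one scenario $(g,r,z)$ for every $r\in[\ell]$ and $z\in[2^j]$. The scenarios are equiprobable and use disjoint coordinates. Their number is

$$k=D(J+1)\cdot6m^2\ell\,4^J=O(D^7q^{12}).$$

Fix a state $s_0$. A *route* consists of states $s_1,\dots,s_D$ and, for each group $g=(t,j,h,\nu)$, bits $\sigma^g_1,\dots,\sigma^g_\ell$ whose parity is bit $\nu$ of $s_{t+1}$. The point of the route is given by

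$$x_{(g,r,z)}=\begin{cases}v_{s_t(r),\,\sigma^g_r}&\text{if }z=h(s_t),\\0&\text{otherwise.}\end{cases}$$

Let $X$ be the convex hull of these points.

Choose a hidden route $(s^*,\sigma^*)$ uniformly at random, with $s_0^*=s_0$. Scenario $(g,r,z)$ has the set $K(\omega)$ for its own string $\omega$. If $z=h(s_t^*)$, the bit of this string in position $s_t^*(r)$ is set to $\sigma^{*g}_r$, and we call it *planted*. All other bits are independent and uniform. By Lemma 1(i), the point of the hidden route satisfies every scenario.

Define

$$\alpha_D=\frac1{32AD(J+1)m\ell}=\Theta\big(D^{-d/(d-2)}q^{-7}\big).$$

**Lemma 4** *Let $\varepsilon\le\alpha_D$ and $\operatorname{risk}_\varepsilon(x)\le\alpha_D$. In every representation of $x$ as the expected point of a random route, $\Pr(s_D=s_D^*)>1/2$.*

*Proof* Put $\delta_t=\Pr(s_t\ne s_t^*)$, so that $\delta_0=0$. Fix a layer $t$. Call $h\in\mathcal H_j$ *intact* if all $m\ell$ scenarios $((t,j,h,\nu),r,h(s_t^*))$ are satisfied within $\varepsilon$. Let

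$$\gamma_h=\Pr\big(s_t\ne s_t^*,\ h(s_t)=h(s_t^*)\big).$$

For intact $h$, apply Lemma 1(ii) to these scenarios with $a=s_t^*(r)$. It gives

$$\eta\Pr(s_t=s_t^*,\ \sigma_r^g\ne\sigma_r^{*g})\le2\varepsilon+2\gamma_h .$$

If all these $m\ell$ bits agree with the hidden ones, then $s_{t+1}=s_{t+1}^*$. Hence

$$\delta_{t+1}\le\delta_t+A(\varepsilon+\gamma_h).\tag{3}$$

Let $u_t$ be $2D(J+1)m\ell$ times the violated mass in layer $t$. Then $\sum_tu_t\le1/(16A)<1$. The number of maps in $\mathcal H_j$ that are not intact is at most the number of violated scenarios in the layer, which equals $u_t2^j|\mathcal H_j|/2$.

Take the largest $j\le J$ with $u_t<2^{-j}$. Then more than half of $\mathcal H_j$ is intact, and $2^{-j}\le2u_t+2^{-J}$. The average of $\gamma_h$ over $\mathcal H_j$ is at most $2^{1-j}\delta_t$. So some intact $h$ has $\gamma_h\le2^{2-j}\delta_t$, and (3) yields

$$\delta_{t+1}\le(1+8Au_t+4A2^{-J})\delta_t+A\varepsilon .$$

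Since $\sum_t(8Au_t+4A2^{-J})\le1$, we conclude that $\delta_D\le eDA\varepsilon<1/2$. □

**Lemma 5** *An algorithm with at most $D-1$ rounds determines $s_D^*$ with probability at most $k2^{-\ell}+2^{-m}$.*

*Proof* Fix the algorithm's random choices. By Lemma 1(iii), we may assume that it reads one bit per scenario in each round. Order the reads within a round arbitrarily. A read *opens* a group if it reveals the last unread planted bit of that group.

Given the hidden states, the strings are uniform subject to one parity equation per group, and these equations involve disjoint sets of bits. The replies can therefore be generated as follows: each newly read bit is a fair coin, unless it opens a group, in which case the parity equation determines it.

Call the opening of a group in layer $t$ *early* if it occurs in one of the rounds $1,\dots,t$. Consider a modified experiment in which early openings are also answered by fair coins. The two experiments agree until the first early opening.

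In the modified experiment, the replies in rounds $1,\dots,\rho$ depend only on the coins and on $s_0^*,\dots,s_\rho^*$. For $t\ge1$, the positions read in rounds $1,\dots,t$ are thus independent of the uniform state $s_t^*$. At most half of the positions of each string are read. For a group $g$ of layer $t$ and a fixed $z$, the probability that position $s_t^*(r)$ of scenario $(g,r,z)$ has been read by round $t$ for every $r$ is therefore at most $2^{-\ell}$.

Summing over $g$ and $z$, an early opening has probability at most $k2^{-\ell}$. Finally, the output of the modified experiment is independent of $s_D^*$, so it is correct with probability at most $2^{-m}$. □

Take the largest $D=2^q$ with $\alpha_D\ge\alpha$. By Lemma 4, any solution of (GAP) determines $s_D^*$. Since $k2^{-\ell}=O(q^{12}/D)$, Lemma 5 shows that at least $D$ rounds are needed when $\alpha$ is small. Also $\alpha_{2D}<\alpha$ and $q=O(\ln(1/\alpha))$, so

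$$D=\Omega\big(\alpha^{-(1-2/d)}/\ln^7(1/\alpha)\big).\qquad\square$$

### 4.2 Two tools for separation

The algorithm needs each scenario set only up to a constant dilation about an interior point. This saves one dimension compared with approximation in distance. The next proof applies the net argument of [7,8] to slices of the set.

**Lemma 6** *Let $G\supseteq B$ be a convex body given by a separation oracle, and let $r\ge2$. With $O(r^{(d-2)/2}\ln^2r)$ queries one can find a polyhedron $P\supseteq G$ such that $P\cap rB\subseteq8G$.*

*Proof* Every cut can be written as $\langle g,\cdot\rangle\le1$ with $\|g\|\le1$. Let $P$ be the intersection of all cuts obtained below. We ensure that $P\cap F\subseteq4G$ for each facet $F$ of each cube $tU$, where $t=2^j/\sqrt d\le r$ and $j=0,1,\dots$.

This suffices. A point of $P\cap rB$ either lies in $U/\sqrt d\subseteq G$, or can be multiplied by a factor in $[1/2,1]$ so that it lies in one of the sets $P\cap F$.

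Fix $F$ and work in its affine hull, which has dimension $d-1$. Let $F'$ be the unit neighborhood of $F$, and let $\Delta=O(r)$ be its diameter. Take a $\sqrt\Delta$-net of the sphere of radius $3\Delta$ about the center of $F$, with $O(r^{(d-2)/2})$ points.

For each net point $w$, run the following procedure, starting from the region $F'$. Let $z$ be the centroid of the current region, and ask whether $z/2\in G$.

- If not, obtain a cut $g$ and intersect the region with $\{\langle g,\cdot\rangle\le2\}$.
- If so, *accept* $z$ and intersect the region with $\{\langle z-w,\cdot-z\rangle\le0\}$.

Stop when the region has smaller volume than a unit ball. By (F1) this takes $O(\ln r)$ queries. Let $Z\subseteq2G$ be the convex hull of all points accepted for $F$.

Take $y\in P\cap F$. The unit ball about $y$ lies in $F'$ and survives every step of the first kind. So, for each $w$, one of its points is removed in a step of the second kind. That point is farther from $w$ than the accepted point. Hence $Z\ne\emptyset$ and

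$$\operatorname{dist}(w,Z)\le\|w-y\|+1\quad\text{for every net point }w.\tag{4}$$

Suppose $h=\operatorname{dist}(y,Z)>0$, and let $u$ be the unit vector from the nearest point of $Z$ toward $y$. Choose $w$ within $\sqrt\Delta$ of the point where the ray $y+\mathbb R_+u$ meets the sphere. Then $s=\langle u,w-y\rangle\ge\Delta$, and

$$\|w-y\|\le\sqrt{s^2+\Delta}\le s+1,\qquad\operatorname{dist}(w,Z)\ge s+h .$$

By (4), $h\le2$, so $y\in2G+2B\subseteq4G$. There are $O(\ln r)$ facets, which gives the stated count. □

The second tool is an unnormalized variant of the entropic barrier [23]. Measuring the progress of centroid cuts by entropic barriers of outer approximations is an idea of [11]. The variant below also makes the progress proportional to the norm of the point that is cut off.

**Lemma 7** *To each polyhedron $P\supseteq B$ one can assign a convex function $H_P$, finite and differentiable near $P$, with the following properties.*

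(i) *For $z\in P$ we have $0\le H_P(z)=O\big((\|z\|+2)\ln(\|z\|+2)\big)$.*

(ii) *If $P'$ is a polyhedron with $B\subseteq P'\subseteq P$, and $z\in P$, $z'\in P'$, then*

$$H_{P'}(z')\ge H_P(z)+\langle\nabla H_P(z),z'-z\rangle+\frac{\|z\|}e\,\mathbf 1[z\notin2P'].$$

*Proof* Let $\Omega_P$ be the part of the convex cone $\{(\zeta,\tau):\tau>0,\ \zeta\in2\tau P\}$ inside the unit ball of $\mathbb R^{d+1}$. Let $V_0$ be the volume of that ball, and put

$$\Lambda_P(\theta)=\int_{\Omega_P}e^{\langle\theta,\xi\rangle}d\xi,\qquad H_P(z)=V_0+\sup_\theta\big\{\langle\theta,(z,1)\rangle-\Lambda_P(\theta)\big\}.$$

Taking $\theta=0$ shows that $H_P\ge0$.

Let $z\in P$ and $\mu=\|z\|+2$. Since $B\subseteq P$, the cone contains the ball of radius $1/3$ about $(z,1)$. Thus $\Omega_P$ contains a ball of volume $V=V_0(3\mu)^{-d-1}$ centered at $(z,1)/\mu$. Jensen's inequality gives $\Lambda_P(\theta)\ge Ve^{\langle\theta,(z,1)\rangle/\mu}$. Hence $H_P(z)\le V_0+\mu\ln(\mu/V)$, which proves (i).

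The same estimate with a smaller ball shows that the conjugate of $\Lambda_P$ is finite near $(z,1)$. As $\Lambda_P$ is strictly convex, the conjugate is differentiable there. Its gradient at $(z,1)$ is the unique maximizer $\theta$, which satisfies

$$(z,1)=\int_{\Omega_P}\xi e^{\langle\theta,\xi\rangle}d\xi .$$

The log-concave measure in this integral has total mass $\Lambda_P(\theta)\ge\|z\|$, and its centroid is a positive multiple of $(z,1)$. If $z\notin2P'$, the centroid is outside the convex set $\Omega_{P'}$. By (F1), $\Lambda_{P'}(\theta)\le\Lambda_P(\theta)-\|z\|/e$ in that case. In all cases $\Lambda_{P'}\le\Lambda_P$. Using this $\theta$ in the definition of $H_{P'}(z')$ proves (ii). □

### 4.3 Proof of the upper bound

Put $K_i'=K_i+(\varepsilon/2)B$, $r=2\alpha^{-2/d}$ and $S=64d(d+1)+15\sqrt d$.

The algorithm keeps a point $x\in X$, a set $I$ of live scenarios, and an ellipsoid $a_i+A_iB\subseteq K_i'$ for each $i\in I$. For $y\in X$ we use the local coordinates

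$$\tilde y_i=A_i^{-1}(y_i-a_i),\qquad G_i=A_i^{-1}(K_i'-a_i)\supseteq B .$$

All sums below are over $I$. The invariant is

$$\sum p_i\|\tilde x_i^*\|\le S.\tag{5}$$

Initially $x$ is arbitrary, every scenario is live, and the ellipsoids come from (F3). Then (5) holds and $\|A_i^{-1}\|=O(1/\varepsilon)$.

We describe a *phase* that preserves (5), removes mass at most $\alpha/T$ from $I$, and multiplies each remaining residual $x_i-a_i$ by $15/16$. Here $T=O(L)$ is chosen so that $T$ phases reduce all residuals to norm at most $\varepsilon/2$. At that point $\operatorname{risk}_\varepsilon(x)\le\alpha$.

A phase will increase $\|A_i^{-1}\|$ by a factor of at most $2\sqrt d$. Thus all the sets $G_i$ lie in a known cube of side $\varepsilon^{-O(1)}$ throughout.

**The master problem.** At the start of a phase, apply Lemma 6 to every $G_i$ in parallel. Intersect the results with that cube to obtain polytopes $P_i$. By Lemma 7(i), there is a constant $C_1$ such that

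$$0\le H_{P_i}(z)\le C_1L(\|z\|+2)\qquad\text{for }z\in P_i .$$

This remains true when further cuts are added. Put $\kappa=C_1L(2S+4)$, and let $u$ be uniform on the unit sphere. The master problem has variables $y$ and $d\times d$ matrices $Q_i$:

$$\begin{aligned}\max\quad&\sum p_i\big(\kappa\ln|\det Q_i|-\mathbb E\,H_{P_i}(\tilde y_i+Q_iu)\big)\\ \text{s.t.}\quad&y\in X,\qquad\sum p_i\|\tilde y_i\|\le S,\qquad\tilde y_i+Q_iB\subseteq P_i\quad(i\in I).\end{aligned}\tag{6}$$

Its feasible region is compact and convex. By (5), a feasible point is $y=x^*$, with $Q_i$ equal to $\min\{1,\varepsilon/(2\|A_i\|)\}$ times the identity. Since $\|A_i\|=O(1)$, its value is at least $-O(L^2)$. The bounding cube shows that every value is at most $O(L^2)$.

The objective and constraints are unchanged if $Q_i$ is multiplied on the right by an orthogonal matrix. We may therefore choose a maximizer $(y,Q)$ with every $Q_i$ symmetric positive definite. First-order optimality gives, for every feasible $(y',Q')$, whether or not the $Q_i'$ are symmetric,

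$$\kappa\sum p_i\big(\operatorname{tr}(Q_i^{-1}Q_i')-d\big)\le\sum p_i\,\mathbb E\langle\nabla H_{P_i}(z_i),z_i'-z_i\rangle,\tag{7}$$

where $z_i=\tilde y_i+Q_iu$ and $z_i'=\tilde y_i'+Q_i'u$.

*Claim* Every such maximizer satisfies

$$\sum p_i\|Q_i^{-1}(\tilde x_i^*-\tilde y_i)\|\le2(d+1).\tag{8}$$

*Proof of the claim* Put $v_i=\tilde x_i^*-\tilde y_i$. Let $n_i$ be the unit vector along $Q_i^{-1}v_i$, or any unit vector if $v_i=0$. Take $y'=(y+x^*)/2$ and $Q_i'=v_in_i^{\mathsf T}/2$. Then $\tilde y_i'+Q_i'B$ is the segment from $\tilde y_i$ to $\tilde x_i^*$, so $(y',Q')$ is feasible. Moreover, $\operatorname{tr}(Q_i^{-1}Q_i')=\|Q_i^{-1}v_i\|/2$. As $H_{P_i}$ is convex and nonnegative, the right side of (7) is at most

$$\sum p_i\big(H_{P_i}(\tilde y_i)+H_{P_i}(\tilde x_i^*)\big)\le\kappa .$$

Dividing by $\kappa$ gives (8). □

**Separation.** Let $e_1,\dots,e_d$ be the standard basis. For each $i\in I$, test whether the $2d$ points $\tilde y_i\pm Q_ie_j/2$ lie in $8G_i$. Say that $i$ *fails* if one of them does not, and let $V$ be the mass of the failing scenarios. If $V>\alpha/T$, add one cut for each failing scenario, obtaining polytopes $P_i'$, and solve (6) again.

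We bound the number of repetitions. For a failing $i$, the cut $\langle g,\cdot\rangle\le1$ satisfies $\langle g,\tilde y_i\rangle+\|Q_ig\|/2>8$. With probability $\Omega(1)$ we have $\langle Q_ig,u\rangle\ge\|Q_ig\|/2$, and then $\langle g,z_i\rangle>8$. In that event $z_i\notin2P_i'$. Also $z_i\in P_i\setminus8G_i$, so $\|z_i\|>r$ by Lemma 6.

Let $(y',Q')$ be the next maximizer, which is also feasible for the current problem. Lemma 7(ii) gives

$$\sum p_i\,\mathbb E\big(H_{P_i'}(z_i')-H_{P_i}(z_i)\big)\ge\sum p_i\,\mathbb E\langle\nabla H_{P_i}(z_i),z_i'-z_i\rangle+\Omega(rV).$$

Concavity of $\ln\det$ on positive definite matrices gives

$$\ln\det Q_i'-\ln\det Q_i\le\operatorname{tr}(Q_i^{-1}Q_i')-d .$$

Together with (7), these inequalities show that the optimal value of (6) drops by $\Omega(rV)$. Its range is $O(L^2)$. Hence we reach $V\le\alpha/T$ after $O(1+L^3/(r\alpha))$ repetitions.

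**Update.** Remove the failing scenarios from $I$, and set

$$x\leftarrow x+(y-x)/16,\qquad a_i\leftarrow a_i+(y_i-a_i)/16 .$$

This multiplies the residuals by $15/16$. It remains to choose the new ellipsoids, which we do in the old local coordinates.

For a remaining scenario, $G_i$ contains $B$. Because the test succeeded, it also contains $\tilde y_i/8+Q_iB/(16\sqrt d)$. By convexity it contains $\tilde y_i/16+W_i$, where

$$W_i=\operatorname{conv}\Big(\tfrac12B\ \cup\ \tfrac1{32\sqrt d}Q_iB\ \cup\ \{\pm\tfrac1{16}\tilde y_i\}\Big).$$

By (F2), there is a centered ellipsoid $E_i$ with $E_i\subseteq W_i\subseteq\sqrt dE_i$. The new ellipsoid is $\tilde y_i/16+E_i$. Since $E_i\supseteq B/(2\sqrt d)$, the norm $\|A_i^{-1}\|$ grows by a factor of at most $2\sqrt d$, as promised.

Write $\tilde x_i^*-\tilde y_i/16=(\tilde x_i^*-\tilde y_i)+15\tilde y_i/16$. In the norm with unit ball $E_i$, this vector has length at most

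$$32d\,\|Q_i^{-1}(\tilde x_i^*-\tilde y_i)\|+15\sqrt d .$$

By (8) and the definition of $S$, the invariant (5) holds for the new ellipsoids.

There are $O(L)$ phases, so the total number of rounds is

$$O\Big(L\,r^{(d-2)/2}\ln^2r+\frac{L^4}{r\alpha}\Big)=O\big(\alpha^{-(1-2/d)}L^4\big).$$

This completes the proof of Theorem 2. □

## 5 Conclusions

We have bounded from both sides the number of separation rounds needed for convex scenario sets in a fixed number $d\ge3$ of variables. For fixed $\alpha\le1/4$ and any positive benchmark risk $\beta\le\alpha$, no choice of cuts, lifting or branching can make the scheme of [3] polylogarithmic in $1/\varepsilon$ in the worst case. Lowering $\beta$ reduces the exponent of $1/\varepsilon$ only at the rate $1/\ln(1/\beta)$. Against a plan that satisfies every scenario, polylogarithmic dependence is possible. For $\varepsilon\le\alpha$, the optimal exponent of $1/\alpha$ is then $1-2/d$, and the upper bound does not depend on the number of scenarios.

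We have not determined the constant in the exponent of Theorem 1, its dependence on $\alpha$, or the logarithmic factors in Theorem 2. Our lower bounds also leave room for faster methods when $X$ has special structure, for example when the scenarios are linked only by nonanticipativity constraints.
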